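# Counting statistics of two merging Fermi gases: a ln ln N law and the limits of the inverted parabola approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the ground state of $N$ noninteracting fermions in a smooth one-dimensional double well with a quadratic maximum and regular outer edges. The Fermi energy lies in the critical window around the maximum. Smith, Dean, Le Doussal, Majumdar and Schehr found that the gas near the maximum is then described by an $N$-independent "inverted parabola" kernel. We determine how far this description extends for counting statistics.

We prove that the number of fermions in one well has variance $\frac{\mathcal T}{2\pi^2}\ln\ln N+O(1)$, where $\mathcal T$ is the transmission probability of the barrier. The entanglement entropy of the two wells obeys a similar law. For symmetric wells the bounded term depends on the parity of $N$, and we compute the jump. For a centered interval holding about $n$ fermions, with $1\ll n\ll N$, we obtain the variance up to $o(1)$. It agrees to this accuracy with the inverted parabola value if and only if $n=N^{o(1)}$.

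## I. Introduction

The positions of trapped noninteracting fermions at zero temperature form a determinantal point process. For large $N$ its local correlations are universal, with the sine kernel in the bulk and the Airy kernel at a regular edge [2,3]. The sine kernel gives the Dyson–Mehta law [4]: an interval holding $n\gg1$ particles on average has number variance $\pi^{-2}[\ln(2\pi n)+\gamma_E+1]+o(1)$, where $\gamma_E$ is Euler's constant.

Smith *et al.* [1] identified another class, which appears when the Fermi energy reaches the top of the barrier in a double well. Within a distance $w_N$ of the top, the correlations are given by the inverted parabola (IP) kernel. They used it to express the number variance of $[-L,L]$, for $L=O(w_N)$, as a scaling function that does not depend on $N$.

How far can this be pushed? One would like to know how the fermions are shared between the wells, since this is the most direct probe of the merging. One might also expect the variance formula of Ref. [1] to hold wherever the potential is close to a parabola.

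We show that neither observable is determined by the barrier alone. The variance of the occupation of one well diverges like $\ln\ln N$. The formula for $[-L,L]$ acquires a nonvanishing error as soon as the interval holds a positive power of $N$ particles, even if the trap is exactly parabolic there. Both effects come from the time a particle at the critical energy needs to return to the barrier. In the time unit of the barrier it is only $\ln N$, as is familiar from the level spacing near a separatrix [1,5].

The closest earlier results are the following.

- For a gas with a single support, Ref. [6] derives the variance of bulk intervals by WKB arguments, and Ref. [7] derives the entropy by conformal field theory. The leading order of the variance for fixed bulk domains is proved in Ref. [8]. Formally continuing Eq. (2) of Ref. [6] to the critical energy gives our Eq. (8). That derivation omits reflection at the barrier, which is of order one here.
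- Entanglement in an inverted parabola has been studied in two-dimensional string theory, with the Fermi level far below the top [9].
- A point defect in a uniform gas gives a variance and an entropy proportional to $\ln N$ [10,11]. Our coefficients of $\ln\ln N$ are the functions of the transmission found there. Parity effects are also known for point defects [12].

To our knowledge, the $\ln\ln N$ laws in the critical window are new, and none of the three theorems below has been proved before.

Section II defines the model and states the results. Section III expresses the fluctuations through boundary data. Section IV treats the two wells and Section V the centered interval. We conclude in Section VI. The estimates on the Schrödinger equation are proved in the Appendices.

## II. The model, the scales, and the main results

As in Ref. [1], the fermions have mass $m$ and the potential is $V(x)=V_0\,v(x/x_0)$. We assume throughout that:

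- $v$ is a fixed smooth function tending to $+\infty$ at $\pm\infty$, with $v(0)=1$, $v'(0)=0$ and $v''(0)<0$;
- $\{v\le1\}$ is an interval, $v'\neq0$ at its ends, and $v<1$ in its interior except at $0$.

An example is $v(y)=(y^2-1)^2$.

Let $\nu=\sqrt{|V''(0)|/m}$. We measure energies from $V_0$ in units of $\hbar\nu$, and lengths in units of $\sqrt{\hbar/2m\nu}=2^{-3/4}w_N$. With $h=\hbar\nu/V_0$, the Hamiltonian is

$$H=-\partial_x^2+U(x),\qquad U(x)=h^{-1}W(\sqrt h\,x),\qquad W(y)=-\tfrac14y^2+O(y^3),\tag{1}$$

where $W(y)=v\big(y/\sqrt{2|v''(0)|}\big)-1$. Its levels are $E_1<E_2<\cdots$, with real normalized eigenfunctions $\psi_j$. The rescaled Fermi energy of Ref. [1] is $\mu_1=E_N$.

The *critical regime* is $h\to0$ with $\mu_1$ bounded. Weyl's law then gives $N\asymp1/h$, so

$$\Lambda:=\ln(1/h)=\ln N+O(1).$$

Constants $c,C$ and implied constants may depend on $v$ and on the bound for $|\mu_1|$.

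The IP kernel is the kernel of the spectral projector of $H_0=-\partial_x^2-x^2/4$ onto $(-\infty,\mu_1]$. The transmission probability of this barrier is

$$\mathcal T=\frac1{1+e^{-2\pi\mu_1}}=\sin^2\pi\Delta,\qquad \Delta=\frac1\pi\arctan e^{\pi\mu_1}.\tag{2}$$

Let $P$ project onto the $N$ occupied states, and let $\chi$ be the indicator of a region $\mathcal I$. The number $N_{\mathcal I}$ of fermions in $\mathcal I$ is distributed as a sum of independent Bernoulli variables, whose parameters $\lambda_j$ are the eigenvalues of $P\chi P$. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $(1-P)\chi P$ are the numbers $\sqrt{\lambda_j(1-\lambda_j)}$, padded with zeros. The variance and the entanglement entropy are [13]

$$\operatorname{Var}N_{\mathcal I}=\sum_j\sigma_j^2,\qquad \mathcal S=\sum_j f(\sigma_j),\tag{3}$$

where $f\big(\sqrt{\lambda(1-\lambda)}\big)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$.

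Our first result describes all the $\sigma_j$ for the left well $\mathcal I=(-\infty,0]$, whose occupation we call $N_-$.

**Theorem 1.** *In the critical regime,*

$$\sum_{j\ge1}\left|\sigma_j-\frac{\sqrt{\mathcal T}}{2\cosh\big(\pi^2j/(2\ln\ln N)\big)}\right|=O(1).\tag{4}$$

*Consequently*

$$\operatorname{Var}N_-=\frac{\mathcal T}{2\pi^2}\ln\ln N+O(1),\tag{5}$$

$$\mathcal S=\frac{2\ln\ln N}{\pi^2}\int_0^\infty f\Big(\frac{\sqrt{\mathcal T}}{2\cosh u}\Big)du+O(1),\tag{6}$$

*and $N_-$, centered and normalized, converges in law to a standard Gaussian.*

The remainder in (5) cannot be improved to a continuous function of $\mu_1$ plus $o(1)$.

**Theorem 2.** *In the critical regime, let $v$ be an even function and let $N$ be even. Removing one fermion changes $\mu_1$ by $O(1/\ln N)$ and raises the ground state variance of $N_-$ by*

$$\frac{\mathcal T}{4\pi^2}\sum_{k\ge0}\left[\frac1{(k+\Delta)^2}-\frac1{(k+1-\Delta)^2}\right]+o(1).\tag{7}$$

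For $\mu_1\to0$ the jump tends to $2G/\pi^2\simeq0.186$, where $G$ is Catalan's constant.

Now take $\mathcal I=[-\ell,\ell]$, so that $\ell=2^{3/4}L/w_N$. Put $n=\ell^2/2\pi$, which is the mean particle number found in Ref. [1] for large $\ell$. Let $\mathcal V$ be the variance computed from the IP kernel, denoted $\mathcal V(L/w_N;\mu_1)$ in Ref. [1].

**Theorem 3.** *In the critical regime, if $n\to\infty$ and $n/N\to0$, then*

$$\pi^2\operatorname{Var}N_{[-\ell,\ell]}=\ln\Big[2n\,\ln N\,\sin\frac{\pi\ln n}{\ln N}\Big]+\gamma_E+1+o(1),\tag{8}$$

$$\pi^2\,\mathcal V=\ln(2\pi n\ln n)+\gamma_E+1+o(1).\tag{9}$$

*Hence, with $\alpha=\ln n/\ln N$,*

$$\operatorname{Var}N_{[-\ell,\ell]}-\mathcal V=\frac1{\pi^2}\ln\frac{\sin\pi\alpha}{\pi\alpha}+o(1).\tag{10}$$

*This difference tends to zero if and only if $\alpha\to0$.*

## III. Fluctuations in terms of boundary data

### A. General framework

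Let $\mathcal I$ be either of the two regions above. For a function $u$, let $\mathbf u$ be the vector of its values at the end points of $\mathcal I$, and $\mathbf u'$ the vector of its outward derivatives. Write $[u]=(\mathbf u,\mathbf u')$ and, in block form, $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.

An *interior solution* is a square integrable solution of $-u''+Uu=zu$ on $\mathcal I$. An *exterior solution* is one on the complement. For solutions $u,\tilde u$ at energies $z,z'$, Green's formula reads

$$(z-z')\int u\tilde u=\pm[u]^TJ[\tilde u],\tag{11}$$

with the sign $+$ for interior and $-$ for exterior solutions.

Set $\Psi_j=[\psi_j]$ and $\rho=\sum_j\Psi_j\Psi_j^T\delta_{E_j}$. For $E_N<\mu<E_{N+1}$, define

$$g_\pm(t)=\int_{\pm(E-\mu)>0}e^{-t|E-\mu|}\,d\rho(E).$$

By (11), the off-diagonal matrix elements of $\chi$ are $\chi_{kj}=\Psi_k^TJ\Psi_j/(E_k-E_j)$. Therefore

$$\operatorname{Var}N_{\mathcal I}=\sum_{j\le N<k}\chi_{kj}^2=\int_0^\infty t\,\Phi(t)\,dt,\qquad \Phi=-\operatorname{tr}(g_+Jg_-J).\tag{12}$$

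For nonreal $z$, the data of interior and of exterior solutions form complementary subspaces. Let $\Pi(z)$ be the projection onto the first along the second. Then $\Pi(\bar z)=\overline{\Pi(z)}$, and

$$\Pi(z)-\Pi(z')=\int\Big(\frac1{E-z}-\frac1{E-z'}\Big)d\rho(E)\,J.\tag{13}$$

To check this standard identity, let $u_\xi(z)$ consist of the interior solution with data $\Pi\xi$ and the exterior solution with data $(\Pi-1)\xi$. Equation (11) gives

$$(z-E_j)\int u_\xi(z)\psi_j=\xi^TJ\Psi_j,\qquad (z-z')\int u_\xi(z)u_{\xi'}(z')=\xi^TJ[\Pi(z')-\Pi(z)]\xi'.$$

Parseval's identity yields (13), and also $\int(1+E^2)^{-1}\operatorname{tr}d\rho<\infty$.

From now on $z=\mu+\zeta$ and $s=|\zeta|$. Let $\mathcal C_\pm$ be the clockwise boundary of the sector $|\arg(\pm\zeta)|<\pi/4$. By (13) and Cauchy's formula,

$$g_\pm(t)J=\frac1{2\pi i}\int_{\mathcal C_\pm}e^{\mp t\zeta}\,\Pi(z)\,dz,\qquad|\arg t|\le\pi/6.\tag{14}$$

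By conjugation it is enough to know $\Pi$ on the *upper rays* $\arg\zeta=\pi/4$ and $3\pi/4$.

Equations (12)–(14) also hold for $H_0$, and for a constant potential below $\mu$. The sums become integrals over generalized eigenfunctions. Since $\rho$ then has a bounded density near $\mu$, the exchange of integrals in (14) remains valid.

### B. Waves near the barrier

In this subsection $\mu$ is any bounded real energy. For $\mathcal I=[-x,x]$, put

$$q=\operatorname{diag}\big(\sqrt{z-U(x)},\sqrt{z-U(-x)}\big),\qquad p=\frac{\partial_xq}{2q}.$$

Define outgoing and incoming amplitudes $a,b\in\mathbb C^2$ by

$$\mathbf u=(2q)^{-1/2}(a+b),\qquad \mathbf u'+p\,\mathbf u=iq\,(2q)^{-1/2}(a-b).\tag{15}$$

Let $\theta_1=2\ln x$ and $\theta_2=\Lambda-\theta_1$. Up to bounded terms, these are the travel times inside and outside $\mathcal I$.

**Lemma 1.** *There are $x_1,\delta_1>0$ such that the following holds for small $h$, for $x_1\le x\le\delta_1h^{-1/2}$, and for $\zeta$ on the upper rays or in $[-1,1]$. Interior solutions are characterized by $a=Sb$ and exterior solutions by $b=Ra$. The $2\times2$ matrices $S(x,z)$ and $R(x,z)$ are uniformly bounded, and unitary for real $z$. Moreover:*

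*(i) On the upper rays, with $\hat s=\min(s,\sqrt s)$,*

$$\|S\|\le\frac C{x+s}+Ce^{-c\theta_1\hat s},\qquad\|R\|\le\frac C{x^2+s}+Ce^{-c\theta_2\hat s}.$$

*(ii) For $s\le1$,*

$$\|S(x,z)-S(x,\mu)\|\le C\sqrt{\theta_1s},\qquad\|R(x,z)-R(x,\mu)\|\le C\sqrt{\theta_2s}.$$

*(iii) For $s\le1$, up to errors $O(x^{-2}+s^{1/3})$,*

$$S(x,z)=e^{i\theta_1\zeta}S(x,\mu),\qquad R(x,z)=e^{i\theta_2\zeta}R(x,\mu).$$

*For $H_0$ the statements about $S$ hold for all $x\ge x_1$, while $R$ exists on the upper rays and obeys (i) with $\theta_2=\infty$.*

At the origin we use the Weyl functions $m_\pm=\pm u_\pm'(0)/u_\pm(0)$, where $u_\pm$ is square integrable at $\pm\infty$. For $H_0$, the solution $u_+$ is the parabolic cylinder function $D_{iz-1/2}(e^{-i\pi/4}x)$. Its data at the origin [14] show that both Weyl functions equal

$$m_0(z)=-\sqrt2\,e^{-i\pi/4}\,\frac{\Gamma(3/4-iz/2)}{\Gamma(1/4-iz/2)}.$$

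This function is analytic and nonzero for $\operatorname{Im}z>-1/2$. For real $E$, the reflection formula shows that $m_0(E)$ is a positive multiple of $-e^{-\pi E/2}+ie^{\pi E/2}$. Thus

$$\arg m_0(\mu_1)=\pi(1-\Delta).\tag{16}$$

**Lemma 2.** *There are constants $K,s_0$ such that the following holds for small $h$.*

*(a) Levels of $H$ in a bounded energy interval are at least $c/\Lambda$ apart.*

*(b) On the upper rays, $m_\pm=-\sqrt{-\zeta}\,[1+O(1/s)]$ for $s\ge s_0$.*

*(c) On the upper rays, $m_\pm=m_0(z)+O(h^{1/5}+e^{-c\Lambda s})$ for $K/\Lambda\le s\le s_0$.*

*(d) Define $r(z)$ by $m_+(z)=\big(m_0(\mu)+r\,\overline{m_0(\mu)}\big)/(1+r)$. For fixed $\xi$ with $\arg\xi=\pi/4$, one has $r(\mu+\xi/\Lambda)=e^{i\xi}r(\mu)+o(1)$.*

## IV. Fluctuations between the two wells

### A. Spectral data at the origin

Take $\mathcal I=(-\infty,0]$ and $\mu=E_N+c_0/\Lambda$, with $c_0>0$ a small constant. By Lemma 2(a), every level is at distance at least $c_0/\Lambda$ from $\mu$. Here $\Pi=\frac12+MJ$, with

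$$M=\frac1{m_++m_-}\begin{pmatrix}-1&\frac12(m_--m_+)\\ \frac12(m_--m_+)&m_+m_-\end{pmatrix}.\tag{17}$$

Let $M_0=\frac12\operatorname{diag}\big(-1/m_0(\mu),\,m_0(\mu)\big)$. We claim that on the upper rays

$$M=M_0+O(s+e^{-c\Lambda s}).\tag{18}$$

For $s\ge K/\Lambda$ this follows from Lemma 2(b,c). For smaller $s$ it suffices to show that $M$ is bounded. Let $z_K$ be the point with $s=K/\Lambda$ on the same ray. The distance of $\mu$ from the spectrum gives $|E_j-z|\ge c|E_j-z_K|$ for all $j$. By (13),

$$\|M(z)-M(z_K)\|\le C\operatorname{tr}\operatorname{Im}M(z_K)\le C,$$

which proves the claim.

Inserting (18) into (14), we find for $|\arg t|\le\pi/6$

$$g_\pm(t)=\frac{\rho_0}t+O\Big(\frac1{|t|^2}+\frac1\Lambda\Big),\qquad\rho_0=\frac{\operatorname{Im}M_0}\pi.\tag{19}$$

By (16),

$$\sqrt{\det\rho_0}=\frac{\sin\arg m_0(\mu)}{2\pi}=\frac{\sqrt{\mathcal T}}{2\pi}+O(1/\Lambda).\tag{20}$$

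We also need short times. For large $s$, Lemma 2(b) gives

$$M_{11}=\tfrac12(-\zeta)^{-1/2}+O(s^{-3/2}),\qquad M_{22}=-\tfrac12(-\zeta)^{1/2}+O(s^{-1/2}).$$

The leading terms are analytic inside $\mathcal C_-$, so they do not contribute to $g_-$. Hence, for $0<t\le2$,

$$g_{+,11}\le Ct^{-1/2},\quad g_{+,22}\le Ct^{-3/2},\quad g_{-,11}\le C,\quad g_{-,22}\le Ct^{-1/2}.\tag{21}$$

### B. The ln ln N law

We now prove Theorem 1. We use three classical inequalities for compact operators, due respectively to Mirsky, to Rotfel'd and McCarthy, and to Birman, Koplienko and Solomyak [15]. With $\|\cdot\|_1$ the trace norm, they read

$$\sum_j|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|_1,\tag{22a}$$

$$\operatorname{Tr}|A+B|^{1/2}\le\operatorname{Tr}|A|^{1/2}+\operatorname{Tr}|B|^{1/2},\tag{22b}$$

$$\|A^{1/2}-B^{1/2}\|_1\le\operatorname{Tr}|A-B|^{1/2}\quad\text{for }A,B\ge0.\tag{22c}$$

By (22a), operators of bounded trace norm may be discarded when proving (4).

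*Removing short and long times.* We have $(1-P)\chi P=\int_0^\infty B(t)\,dt$, where

$$B(t)_{kj}=e^{-t(E_k-E_j)}\Psi_k^TJ\Psi_j,\qquad j\le N<k.$$

This is a difference of two operators of rank one, so

$$\|B(t)\|_1\le\sqrt{g_{+,11}(2t)\,g_{-,22}(2t)}+\sqrt{g_{+,22}(2t)\,g_{-,11}(2t)}.$$

For $t\le1$ the right side is $O(t^{-3/4})$ by (21). For $t\ge\Lambda$ it is $O(\Lambda^{-1}e^{-ct/\Lambda})$, by (19) at time $\Lambda$ and the gap around $\mu$. Both ranges contribute a bounded trace norm.

The remaining integral over $[1,\Lambda]$ equals $L_+^*JL_-$. Here $L_+$ acts on empty states and $L_-$ on occupied states, by

$$L_\pm\psi_j=e^{-t|E_j-\mu|}\Psi_j\in L^2([1,\Lambda];\mathbb C^2).$$

By polar decomposition, $L_+^*JL_-$ has the same singular values as $G_+^{1/2}JG_-^{1/2}$, where $G_\pm=L_\pm L_\pm^*$ has kernel $g_\pm(t+t')$.

*Replacing the kernels.* Let $\mathsf K$ be the operator with kernel $1/(t+t')$ on $[1,\Lambda]$. Hilbert's inequality gives $0\le\mathsf K\le\pi$. We claim that

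$$\operatorname{Tr}|G_\pm-\rho_0\otimes\mathsf K|^{1/2}\le C.\tag{23}$$

Put $t_j=(1.1)^j$. The square $[1,\Lambda]^2$ is partitioned by its intersections with the rectangles $[t_j,t_{j+1})\times[1,t_{j+1})$ and $[1,t_j)\times[t_j,t_{j+1})$.

On a rectangle of the first kind, expand the kernel of the difference in powers of $t-t_j$. Each term has rank at most two. Apply (19) and Cauchy's estimate on the disc of radius $t_j/2$ around $t_j+t'$. The $k$th term then has operator norm at most

$$C\,5^{-k}\big(t_j^{-1}+t_j/\Lambda\big).$$

Rectangles of the second kind are treated by exchanging $t$ and $t'$. The square roots of these bounds have a bounded sum over $k\ge0$ and $t_j\le\Lambda$. Thus (22b) gives (23).

By (22c), we may replace $G_+^{1/2}JG_-^{1/2}$ by

$$\rho_0^{1/2}J\rho_0^{1/2}\otimes\mathsf K=\sqrt{\det\rho_0}\;J\otimes\mathsf K.$$

*Diagonalizing.* The substitution $t=e^u$ turns $\mathsf K$ into convolution with $1/(2\cosh\frac u2)$ on $[0,\ln\Lambda]$. If we periodize this kernel, the eigenvalues become $\pi/\cosh(2\pi^2k/\ln\Lambda)$, $k\in\mathbb Z$.

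Periodizing adds one term for each integer $j\ne0$. That term is unitarily equivalent to a block of $1/(t+t')$ between subsets of $(0,A)$ and $(A',\infty)$, where $A/A'=\Lambda^{1-|j|}$. Writing $1/(t+t')=\int_0^\infty e^{-\omega t}e^{-\omega t'}d\omega$ bounds its trace norm by

$$\int_0^\infty\sqrt A\,\frac{e^{-\omega A'}}{\sqrt{2\omega}}\,d\omega=\sqrt{\frac{\pi A}{2A'}}.$$

The sum over $j$ is bounded.

By (20), the sequence $(\sigma_j)$ is therefore at bounded $\ell^1$ distance from the decreasing rearrangement of

$$\frac{\sqrt{\mathcal T}}{2\cosh(2\pi^2k/\ln\Lambda)},\qquad k\in\mathbb Z,\ \text{each taken twice}.$$

The $j$th term of this rearrangement has $|k|=j/4+O(1)$. Since $1/\cosh$ has bounded variation and $\ln\Lambda=\ln\ln N+O(1/\Lambda)$, this proves (4).

The functions $\sigma^2$ and $f$ vanish at $0$ and are Lipschitz on $[0,\frac12]$. For $f$ this follows from $f'(\sigma)=\frac{2\sigma}{1-2\lambda}\ln\frac{1-\lambda}\lambda$. We may thus insert (4) into (3) and replace the sums by integrals, with bounded errors. This gives (5) and (6). Finally, a sum of independent Bernoulli variables with diverging variance is asymptotically Gaussian. ∎

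### C. The parity effect

We prove Theorem 2. Passing to a subsequence, we may assume that $\mu_1$ converges. By (12), removing the top fermion raises the variance by $\Sigma_--\Sigma_+$, where

$$\Sigma_\pm=\sum_{\pm(j-N)>0}\chi_{jN}^2.$$

Symmetry gives $\chi_{NN}=\frac12$. Since $\chi^2=\chi$, it follows that

$$\Sigma_-+\Sigma_+=\tfrac14.\tag{24}$$

As $N$ is even, $\psi_N$ is odd. Hence $\chi_{jN}^2=\psi_j(0)^2\psi_N'(0)^2/(E_j-E_N)^2$.

Apply Lemma 2(d) with $\mu=E_N$, where $r(\mu)=-1$. Together with (16), it gives

$$m_\pm(E_N+\xi/\Lambda)\to-|m_0|\,\frac{\sin(\xi/2+\pi\Delta)}{\sin(\xi/2)}.$$

The functions $M_{11}=-1/(2m_+)$ and $M_{22}=m_+/2$ map the upper half plane to itself. Their convergence on a ray therefore implies locally uniform convergence, and vague convergence of their representing measures. Set $\xi_j=\Lambda(E_j-E_N)$. Reading off the residues of the limits, we obtain

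$$\sum_j\Lambda\psi_j(0)^2\delta_{\xi_j}\to\frac{\sqrt{\mathcal T}}{|m_0|}\sum_{k\in\mathbb Z}\delta_{2\pi(k-\Delta)},\qquad
\sum_j\Lambda\psi_j'(0)^2\delta_{\xi_j}\to|m_0|\sqrt{\mathcal T}\sum_{k\in\mathbb Z}\delta_{2\pi k}.$$

The first limit shows that $E_N-E_{N-1}=O(1/\Lambda)$. The $\xi_j$ are locally uniformly separated by Lemma 2(a), so the second gives $\Lambda\psi_N'(0)^2\to|m_0|\sqrt{\mathcal T}$. Consequently

$$\liminf\Sigma_-\ge\frac{\mathcal T}{4\pi^2}\sum_{k\ge0}\frac1{(k+\Delta)^2},\qquad\liminf\Sigma_+\ge\frac{\mathcal T}{4\pi^2}\sum_{k\ge1}\frac1{(k-\Delta)^2}.$$

The right sides add up to $\mathcal T/(4\sin^2\pi\Delta)=\frac14$. By (24), $\Sigma_-$ and $\Sigma_+$ converge to them, which proves (7). ∎

## V. Number variance in a centered interval

We prove Theorem 3. All amplitudes are now taken at $x=\ell$. The hypotheses say that $\theta_1=\ln n+O(1)$ and $\theta_2=\ln(N/n)+O(1)$ both diverge. Put $\theta=\min(\theta_1,\theta_2)$. We split the integral (12) at $t=\epsilon\theta$ and $t=\theta/\epsilon$, and let $\epsilon\to0$ after $h\to0$.

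### A. Bounds on the projection

It suffices to argue along a subsequence on which the unitary matrix $RS$ at energy $E_N$ converges. Take $\mu=E_N+c_0/\Lambda$, with $c_0$ small enough that $\mu<E_{N+1}$. Write $S_\mu,R_\mu$ for the matrices at this energy. By Lemma 1(iii), the shift multiplies the limit of $RS$ by $e^{ic_0}$. We choose $c_0$ so that $1$ is not an eigenvalue of the new limit.

In the coordinates $(a,b)$,

$$\Pi=\mathsf P(S,R):=\begin{pmatrix}S\\1\end{pmatrix}(1-RS)^{-1}\begin{pmatrix}-R&1\end{pmatrix}.\tag{25}$$

The inverse is uniformly bounded on the upper rays. Indeed, if $\theta s$ exceeds a large constant, Lemma 1(i) gives $\|RS\|\le\frac12$. Otherwise Lemma 1(iii) gives $RS=e^{i\Lambda\zeta}R_\mu S_\mu+o(1)$, and the eigenvalues of the normal matrix $e^{i\Lambda\zeta}R_\mu S_\mu$ stay away from $1$.

Let $\Pi^0$ project onto $\{\mathbf u'=-iq\mathbf u\}$ along $\{\mathbf u'=iq\mathbf u\}$. Measure boundary data in the norm $[(\ell^2+s)|\mathbf u|^2+|\mathbf u'|^2]^{1/2}$, which is equivalent to a multiple of $|a|+|b|$. Since $p/q=O(1/(\ell^2+s))$, Eq. (25) and Lemma 1(i) give

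$$\Pi=O(1),\qquad\Pi-\Pi^0=O(\eta(s)),\qquad\eta(s)=\frac1{\ell+s}+e^{-c\theta\hat s}.\tag{26}$$

Passing between the norms at $s$ and $s'\ge s$ costs a factor $[(\ell^2+s')/(\ell^2+s)]^{1/2}$. We apply these bounds in the formula

$$\Phi(t)=\frac1{4\pi^2}\int_{\mathcal C_+}dz\int_{\mathcal C_-}dz'\,e^{-t(z-z')}\operatorname{tr}[\Pi(z)\Pi(z')],\tag{27}$$

which follows from (12) and (14).

### B. Short times

Let $t_0=\epsilon\theta$. By (26), replacing $\Pi$ by $\Pi^0$ changes $\int_0^{t_0}t\Phi\,dt$ by at most

$$C\iint\frac{\eta(s)\big(\sqrt{s/s'}+\sqrt{s'/s}\big)}{(s+s'+1/t_0)^2}\,ds\,ds'\le C\sqrt{t_0}\int_0^\infty\frac{\eta(s)}{\sqrt s}\,ds\le C\sqrt\epsilon.$$

The last step uses $\theta\le2\ln\ell\le\ell$.

Now $\Pi^0$ is a direct sum over the two end points. Each summand is the projection for a half line in the constant potential $U(\pm\ell)$. The Fermi wave number satisfies $k_F^2=\mu-U(\pm\ell)=\frac14\ell^2(1+o(1))$. The spectral measure is $d\rho=\pi^{-1}\operatorname{diag}(1,k^2)\,dk$, so the summand contributes

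$$\Phi^0(t)=\frac1{\pi^2}\int_0^{k_F}dk\int_{k_F}^\infty dk'\,(k^2+k'^2)\,e^{-t(k'^2-k^2)}.$$

Let $A(\omega)$ be the integral of $(k^2+k'^2)/(k'^2-k^2)^2$ over the part of this domain where $k'^2-k^2>\omega$. The $k'$ integral equals $k_0/(k_0^2-k^2)$, with $k_0=\max(k_F,\sqrt{k^2+\omega})$. This gives

$$A(\omega)=\tfrac12\ln(4k_F^2/\omega)+\tfrac12+O(\omega/k_F^2).$$

Using $\int_0^\infty ue^{-u}\ln u\,du=1-\gamma_E$, we get

$$\pi^2\int_0^{t_0}t\Phi^0dt=\int_0^\infty ue^{-u}A(u/t_0)\,du=\tfrac12\big[\ln(4k_F^2t_0)+\gamma_E\big]+o(1).$$

Adding the two end points,

$$\pi^2\int_0^{\epsilon\theta}t\Phi\,dt=\ln(\ell^2\epsilon\theta)+\gamma_E+O(\sqrt\epsilon)+o(1).\tag{28}$$

### C. Intermediate times

We now use the amplitudes at energy $\mu$ as fixed coordinates. For $s\le1$ they differ from the amplitudes at energy $z$ by a matrix $1+O(s)$. Define

$$\Pi^1(z)=\mathsf P\big(e^{i\theta_1\zeta}S_\mu,\;e^{i\theta_2\zeta}R_\mu\big).$$

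Complex conjugation of boundary data acts by $(a,b)\mapsto(\bar b,\bar a)$. It preserves the planes $a=S_\mu b$ and $b=R_\mu a$, so it exchanges $\Pi^1(z)$ and $\Pi^1(\bar z)$.

By Lemma 1(iii), $\Pi=\Pi^1+o(1)$ on both contours, uniformly for $s\le\theta^{-1/2}$. Elsewhere on the contours both are $O(1+\sqrt s)$. Let $\Phi^1$ be given by (27) with $\Pi^1$ in place of $\Pi$. Then $t^2(\Phi-\Phi^1)\to0$ uniformly on $[\epsilon\theta,\theta/\epsilon]$.

To compute $\Phi^1$, replace $a$ by $S_\mu^{-1}a$ and diagonalize $R_\mu S_\mu$. This splits $\Pi^1$ into two blocks $\mathsf P(e^{i\theta_1\zeta},e^{i\vartheta+i\theta_2\zeta})$, each with a real phase $\vartheta$. The poles $\zeta_j$ of a block are real, nonzero and spaced by $2\pi/\Lambda$. Its polar parts are $Z_j/(\zeta_j-\zeta)$, where

$$Z_j=\frac1{i\Lambda}\begin{pmatrix}e^{i\theta_1\zeta_j}\\1\end{pmatrix}\begin{pmatrix}-e^{-i\theta_1\zeta_j}&1\end{pmatrix},\qquad-\operatorname{tr}Z_jZ_{j+k}=\frac4{\Lambda^2}\sin^2\frac{\pi k\theta_1}\Lambda.$$

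Exactly $k$ pairs $(\zeta_j,\zeta_{j+k})$ straddle zero, whatever the value of $\vartheta$. The residue theorem gives

$$\Phi^1(t)=\frac8{\Lambda^2}\sum_{k\ge1}k\sin^2\Big(\frac{\pi k\theta_1}\Lambda\Big)e^{-2\pi kt/\Lambda}=F''(t),$$

where

$$F(t)=\frac1{2\pi^2}\ln\Big[1+\frac{\sin^2(\pi\theta_1/\Lambda)}{\sinh^2(\pi t/\Lambda)}\Big].$$

Put $d=(\Lambda/\pi)\sin(\pi\theta_1/\Lambda)$, so that $2\theta/\pi\le d\le\theta$. A primitive of $tF''$ is $tF'-F$. Evaluating it at the two ends yields

$$\pi^2\int_{\epsilon\theta}^{\theta/\epsilon}t\Phi\,dt=\ln\frac d{\epsilon\theta}+1+O(\epsilon^2)+o(1).\tag{29}$$

### D. Long times and end of the proof

Let $s,s'\le1$, and write $\Pi'=\Pi(z')$. By Lemma 1(ii), the range of $\Pi$ lies within $C\sqrt{\theta_1s}$ of the plane $a=S_\mu b$. Its kernel lies within $C\sqrt{\theta_2s}$ of the plane $b=R_\mu a$. Therefore

$$\|(1-\Pi')\Pi\|\le C\sqrt{\theta_1(s+s')},\qquad\|\Pi(1-\Pi')\|\le C\sqrt{\theta_2(s+s')}.$$

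Both products have trace $2-\operatorname{tr}\Pi\Pi'$, so

$$|\operatorname{tr}\Pi\Pi'-2|\le C\sqrt{\theta(s+s')}.$$

By (26), this also holds when $\max(s,s')>1$. The constant $2$ integrates to zero in (27). Thus $\Phi(t)\le C\sqrt\theta\,t^{-5/2}$, and

$$\int_{\theta/\epsilon}^\infty t\Phi\,dt=O(\sqrt\epsilon).\tag{30}$$

Combining (28)–(30) and letting $\epsilon\to0$ gives

$$\pi^2\operatorname{Var}N_{[-\ell,\ell]}=\ln(\ell^2d)+\gamma_E+1+o(1).$$

Here $\ell^2=2\pi n$, and bounded changes of $\theta_1,\theta_2$ change $\ln d$ by $o(1)$. This proves (8).

For $H_0$ we repeat the argument with $\mu=\mu_1$ and $\theta=\theta_1$. Now $R=O(\ell^{-2})$ on the upper rays, so (26) and (28) hold as before. The bound on $(1-\Pi')\Pi$ alone gives (30).

At intermediate times the approximation on the upper rays is $\mathsf P(e^{i\theta_1\zeta}S_\mu,0)$. This is the bounded pointwise limit of $\Pi^1$ as $\theta_2\to\infty$, with $R_\mu=-S_\mu^{-1}$. Hence (29) holds with $d=\theta_1$. This proves (9), and (10) follows by subtraction. ∎

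## VI. Discussion and conclusion

Equation (19) explains the double logarithm. For times between $1$ and $\ln N$, the barrier acts as a point contact with transmission $\mathcal T$. Each factor of $e$ in time adds $\mathcal T/2\pi^2$ to the variance, and all other times together add a bounded amount.

The same time $\ln N$ limits the variance formula of Ref. [1]. Crossing an interval that holds $N^\alpha$ particles takes a fraction $\alpha$ of the return time, although its length is a vanishing fraction of the trap. The correction (10) depends on neither $v$ nor $\mu_1$. In particular, it is present when $v$ is exactly quadratic near its maximum. There is no conflict with Ref. [1], whose formula is stated for $L=O(w_N)$.

The finite terms are larger than the variation of the double logarithm at realistic sizes. At $\mu_1=0$, the leading term of (5) grows by only $0.028$ between $N=10^2$ and $N=10^6$. The limiting parity jump is $0.186$, and the correction (10) at $n=\sqrt N$ is $-0.046$.

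Our proofs concern zero temperature, one dimension and bounded $\mu_1$. They do not cover the crossover in which $\mathcal T\to0$ while $\mathcal T\ln\ln N$ stays of order one.

## Appendix A: Proof of Lemma 1

### 1. Propagation of the amplitudes

We use the Liouville–Green method [16] in Riccati form. Fix $\delta\le\frac12$ such that $-W(y)\asymp y^2$ for $|y|\le\delta$. Set $X=\delta h^{-1/2}$, or $X=\infty$ for $H_0$.

For $|x|\le X$ we have $-U\asymp x^2$, $U'=O(|x|)$ and $U''=O(1)$. So there is a large $x_*\ge2$ such that, whenever $x^2+s\ge x_*^2$, the diagonal entries satisfy

$$\operatorname{Re}q\asymp|q|\asymp\sqrt{x^2+s},\qquad\operatorname{Im}q\asymp\frac{\operatorname{Im}z}{|q|},\qquad p=O(|q|^{-1}),\qquad\beta:=\frac{p'-p^2}{2iq}=O(|q|^{-3}).$$

We take $x_1=x_*^2$ and $\delta_1=\delta/4$.

For an interior solution, Green's formula gives

$$\operatorname{Im}(\bar{\mathbf u}\cdot\mathbf u')=-\operatorname{Im}z\,\|u\|^2\le0.\tag{A1}$$

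By (15), $i(2q)^{1/2}b=iq\mathbf u-\mathbf u'-p\mathbf u$. The imaginary part of its product with $\bar{\mathbf u}$ is therefore at least $c\sqrt{x^2+s}\,|\mathbf u|^2$. It follows that $|a+b|\le C|b|$. The two-dimensional space of interior solutions is thus a graph $a=Sb$, with $\|S\|\le C$.

For exterior solutions the sign in (A1) is reversed, and the same argument gives $b=Ra$ with $\|R\|\le C$. For real $z$, the left side of (A1) equals $\frac12(|a|^2-|b|^2)$ and vanishes. This proves unitarity.

The Schrödinger equation is equivalent to

$$a'=iqa+\beta(a+b),\qquad b'=-iqb-\beta(a+b).\tag{A2}$$

Therefore

$$S'=iqS+iSq+(1+S)\beta(1+S),\qquad R'=-iqR-iRq-(1+R)\beta(1+R).\tag{A3}$$

For $x\le x'\le X$, let $Q=\exp(i\int_x^{x'}q)$, which is a contraction. Variation of constants gives

$$S(x')=QS(x)Q+O\Big(\frac1{x^2+s}\Big),\qquad R(x)=QR(x')Q+O\Big(\frac1{x^2+s}\Big).\tag{A4}$$

On the upper rays $\operatorname{Im}q\ge c\hat s/(1+x)$, so $\|Q\|\le\big(\frac{1+x}{1+x'}\big)^{c\hat s}$. Applying (A4) on $[\sqrt x,x]$ for $S$, and on $[x,X]$ for $R$, proves (i). For $H_0$ we let $x'\to\infty$.

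### 2. Norms at real energy

For bounded real $z$ and $x_*\le x\le X$, we claim that

$$\|u\|^2\le C\theta_1|b(x)|^2\ \ \text{(interior)},\qquad\|u\|^2\le C\theta_2|a(x)|^2\ \ \text{(exterior)}.\tag{A5}$$

By (A2) and Gronwall's inequality, $|a|+|b|$ varies by a bounded factor on $[x_*,X]$. There we also have $|\mathbf u(x)|^2\le C(|a|^2+|b|^2)/x$. On $[-x_*,x_*]$ the equation has bounded coefficients. It remains to bound an exterior solution beyond $X$. We treat the right side and may take $u$ real.

In the variable $y=\sqrt h\,x$, set

$$\mathcal E=h^2u_y^2+(hz-W)u^2,\qquad\text{so that}\qquad\mathcal E_y=-W'u^2.$$

Let $y_+$ be the positive zero of $W$. Choose $\delta<y_1<y_+<y_2$ with $W'\ge c$ on $[y_1,y_2]$. On $[\delta,y_1]$ we have $u^2\le C\mathcal E$, and hence $\mathcal E\le C\mathcal E(\delta)$. Next,

$$c\int_{y_1}^{y_2}u^2dy\le\mathcal E(y_1)-\mathcal E(y_2)\le\mathcal E(y_1)+Cu(y_2)^2.$$

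Beyond $(y_++y_2)/2$ we have $W-hz\ge c$. The comparison principle gives $|u(y')|\le|u(y)|e^{-c(y'-y)/h}$ there, for $y'\ge y$. Thus $u(y_2)^2$ and $\int_{y_2}^\infty u^2dy$ are both $o\big(\int_{y_1}^{y_2}u^2dy\big)$.

We conclude that $\int_\delta^\infty u^2dy\le C\mathcal E(\delta)\le C\sqrt h\,|a(X)|^2$. Since $dx=h^{-1/2}dy$, this proves (A5).

### 3. Dependence on the energy

Let $s\le1$ and $x_*\le x\le X$. At equal energies, (15) gives

$$[u]^TJ[\tilde u]=i(b\cdot\tilde a-a\cdot\tilde b).$$

By (11), $S$ and $R$ are therefore symmetric. Take interior solutions $u$ at $z$ and $\tilde u$ at $\mu$, with $|b|=|\tilde b|=1$. Then

$$\zeta\int u\tilde u=i\,b^T[S(x,\mu)-S(x,z)]\tilde b+O(s).$$

By (A5), $\|\tilde u\|^2\le C\theta_1$. On the upper rays, (A1) gives $\|u\|^2\le C/s$. The Cauchy–Schwarz inequality now yields (ii) for $S$. For real $\zeta$, (A5) applies to both solutions and gives the bound $\min(C\theta_1s,2)\le C\sqrt{\theta_1s}$. The proof for $R$ is the same. Thus (ii) holds on all of $[x_*,X]$.

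Finally,

$$q(x,z)-q(x,\mu)=\frac\zeta x\big[1+O(\sqrt h\,x+x^{-2})\big].$$

In (A4) we therefore have $Q(z)=Q(\mu)e^{i\zeta\ln(x'/x)}[1+O(s)]$.

For $R$, apply (A4) on $[x,X]$ at both energies, and use (ii) at $X$. This gives (iii) with error $O(x^{-2}+\sqrt s)$.

For $S$ we may assume $s\le1/x_*$, since otherwise (iii) is trivial. Put $\tilde x=\min(x,1/s)$. Apply (A4) on $[\tilde x,x]$ and use (ii) at $\tilde x$. The error is $O(\tilde x^{-2}+\sqrt{s\ln\tilde x})=O(x^{-2}+s^{1/3})$. ∎

## Appendix B: Proof of Lemma 2

*(a)* For real $E$, write $m_\pm=\tan\phi_\pm(E)$ with continuous angles. Green's formula and (A5) give

$$0<\phi_\pm'(E)=\frac{\int_{\pm x>0}u_\pm^2}{u_\pm(0)^2+u_\pm'(0)^2}\le C\Lambda.$$

The levels are the energies at which $\phi_++\phi_-\in\pi\mathbb Z$. They are therefore at least $c/\Lambda$ apart.

*(b)* The matrix $R$ is diagonal, with entries $R_\pm$. For large $s$, (A4) on $[0,X]$ gives $R(0,z)=O(1/s)$. At the origin $p=0$, so $m_\pm=i\sqrt z\,(1-R_\pm)/(1+R_\pm)$. The claim follows.

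*(c)* Let a superscript $0$ refer to $H_0$, and let $s\le s_0$. At $x=h^{-1/10}$, Lemma 1(i) gives

$$\|R\|+\|R^0\|\le C(h^{1/5}+e^{-c\Lambda s}).$$

On $[x_1,h^{-1/10}]$, Taylor's formula gives $\|q-q^0\|+\|\beta-\beta^0\|\le C\sqrt h\,x^2$. By (A3),

$$(R-R^0)'=\big[-2iq+O(x^{-3})\big](R-R^0)+O(\sqrt h\,x^2).$$

We integrate toward smaller $x$, using $\operatorname{Im}q\ge0$. This gives $R-R^0=O(h^{1/5}+e^{-c\Lambda s})$ at $x_1$.

Normalize the two solutions on a given side by $a(x_1)=1$. Continuous dependence on the fixed interval $[0,x_1]$ shows that their data at the origin differ by the same order. The solution for $H_0$ has $|u(0)|\ge c$, because $D_{iz-1/2}(0)\ne0$ for $\operatorname{Im}z\ge0$. For $K$ large we may take ratios, which proves (c).

*(d)* Let $\varphi$ be the multiple of $D_{i\mu-1/2}(e^{-i\pi/4}x)$ with $\varphi(0)=1$. Fix a large $x$, and let $(a_0,b_0)$ be its amplitudes there. Letting $s\to0$ in Lemma 1(i) for $H_0$ gives $b_0/a_0=O(x^{-2})$. The amplitudes of $\bar\varphi$ are $(\bar b_0,\bar a_0)$.

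By the definition of $r$, the data of $u_+$ at the origin are proportional to those of $\varphi+r\bar\varphi$. Also $|r|\le1$, since $\operatorname{Im}m_+\ge0$. As $h\to0$ and $\zeta\to0$, continuous dependence on $[0,x]$ gives

$$R_+(x,z)=\frac{b_0+r\bar a_0}{a_0+r\bar b_0}+o(1)=\frac{\bar a_0}{a_0}\,r(z)+O(x^{-2})+o(1).$$

Lemma 1(iii) then yields $r(\mu+\xi/\Lambda)=e^{i\xi}r(\mu)+O(x^{-2})+o(1)$. Since $x$ can be taken arbitrarily large, (d) follows. ∎
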